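# Discrete Nugget Effects, Diophantine Approximation and the Limits of Spatial Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the minimax risk for estimating a $\beta$-Hölder regression function at a point from $T$ independent replicates of a spatial process on a fixed domain. The regressor is a continuous field plus a nugget with finitely many values. The law of the nugget and the marginal density of the field are known, and the sites are evenly spread and not too few. The risk is the worst case over the spatial dependence of the field and of the noise. It depends on the arithmetic of the nugget values. For one regressor and values $0,1,\theta$, sufficiently many sites give the rate $T^{-1/2}$ if and only if $\inf_{q\ge1}q^{2\beta^2}\,\mathrm{dist}(q\theta,\mathbb Z)>0$. A rational $\theta$ gives no better rate than a single site. For $\beta=2$ and one, two, three or four regressors, the least number of nugget values that permits the rate $T^{-1/2}$ is 3, 4, 6 or 8. With five or more regressors, no finite number does.

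*Keywords*: Badly approximable numbers; Fixed-domain asymptotics; Minimax lower bound; Nonparametric regression; Small divisors; Spatio-temporal processes

## 1 Introduction

This paper asks how much of a nugget effect is needed for spatial smoothing to yield the parametric rate under infill asymptotics. Lu, Tjøstheim and Yao (2008) studied nonparametric regression on $d$ regressors, observed at $T$ times and $N$ sites of a bounded region. They showed that a nugget effect in the regressor can lower the variance of a spatially smoothed kernel estimator with bandwidth $h$ from order $(Th^d)^{-1}$ to order $T^{-1}$. Their condition (3.1) asks the regressors at two merging sites to have a limiting joint density. One of their examples is a continuous field plus a term that is independent from site to site. If that term takes finitely many values, as when microscale variation comes from a categorical factor, the limiting joint law is singular. Their estimator then need not gain in rate, and their results do not say whether another estimator can.

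We find the minimax rate in this case, for every finite set of nugget values and jointly in $T$ and $N$. We assume independence over time, evenly spread sites with $N\ge T^{2/(2\beta+d)}$, and knowledge of the nugget law and of the marginal density of the continuous field. The rate can lie anywhere between the single-site rate and $T^{-1/2}$. For example, take one regressor, smoothness $\beta=2$ and enough sites. A nugget with values $0,1,\pi$ then gives the rate $T^{-1/2}$, while one with values $0,1,22/7$ gives $T^{-2/5}$.

The reason is as follows. Nearby sites share nearly the same continuous field and the same continuous noise. Comparing sites whose nuggets differ by $u$ therefore reveals the difference $m(z+u)-m(z)$ of the regression function almost exactly. Recovering $m$ from such differences involves dividing its Fourier coefficients by $e^{2\pi\mathrm iku}-1$, which may be very small. Moreover, the differences may be seen at only $T$ points $z$. This leaves an error that no number of sites can remove, and the main work in the lower bound is to identify its exact order.

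The closest results known to us concern boxcar deconvolution, where Johnstone and Raimondo (2004) showed that Diophantine approximation governs the rate; Pensky and Sapatinas (2011) treat several channels. The noise level is given in those problems, whereas here part of it is created by the random design. Correlation within clusters is exploited in nonparametric regression by Wang (2003) and, under a common noise, by Comte and Neubert (2026). Datta and Stein (2025) use local differences to decide when a linear slope is consistently estimable on a fixed domain. Our estimator also uses the control variate method of Bakhvalov (1959); see Krieg, Novak and Sonnleitner (2022) for its use with independent sampling points.

## 2 Models and estimation methods

### 2.1 Regression with a discrete nugget

At times $t=1,\dots,T$ and sites $s_1,\dots,s_N$ in a bounded subset of $\mathbb R^2$ we observe $Y_t(s)\in\mathbb R$ and $X_t(s)\in\mathbb R^d$, where

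$$Y_t(s)=m\{s,X_t(s)\}+\varepsilon_t(s),\qquad X_t(s)=Z_t(s)+U_t(s).\tag{2.1}$$

The target is $m(s_0,x)$ for given $s_0$ and $x$. Fix positive constants $\beta,\gamma,\sigma,C_0$.

**B1** The triples of fields $(Z_t,U_t,\varepsilon_t)$ are independent and identically distributed over $t$, and the three fields in a triple are independent. Also $E\varepsilon_t(s)=0$ and $E\varepsilon_t(s)^2\le\sigma^2$.

**B2** The nugget $U_t(s)$ is independent over sites. It takes distinct values $u_0,\dots,u_r$, called atoms, with positive probabilities $p_0,\dots,p_r$, where $r\ge1$.

**B3** For every $s$, $Z_t(s)$ has a continuous density $f$ with $0<f(z)\le C_0(1+\|z\|)^{-d-1}$. Further, $\|Z_t(s)-Z_t(s_0)\|\le\Lambda_t\|s-s_0\|^\gamma$, where $E\exp(\Lambda_t/C_0)\le2$.

**B4** $\|m\|_\beta\le C_0$ on $\mathbb R^{2+d}$.

Here $\|\cdot\|_\beta$ is the Hölder norm. It bounds all derivatives of order less than $\beta$, and the Hölder constants with exponent $\beta+1-\lceil\beta\rceil$ of those of order $\lceil\beta\rceil-1$. Define

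$$R_{T,N}=\inf_{\widetilde m}\ \sup\ \big[E\{\widetilde m-m(s_0,x)\}^2\big]^{1/2}.$$

The infimum is over all estimators. The supremum is over all models satisfying B1–B4 with the given $f$, atoms and probabilities.

An affine change of the regressor alters only constants. We therefore take $x=0$ and $u_0=0$. We also take $u_1,\dots,u_{d_0}$ to be the first $d_0$ coordinate vectors, where $d_0$ is the dimension of the span of the atoms.

We write $|k|$ for the maximum norm, $\langle y\rangle$ for the distance in that norm from $y$ to the nearest integer vector, and $e_k(y)=e^{2\pi\mathrm ik\cdot y}$. For a periodic function, $\|\cdot\|_2$ is taken over one period. Positive constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, may depend on the fixed quantities above but not on $T$, $N$ or the frequency cut-off $K$.

### 2.2 A two-step estimator

For $K\ge1$ and $k\in\mathbb Z^d$ put

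$$M=M(K)=\min\{T^{2\beta/d},N/K^2\},\qquad \psi(k)=\sum_{j=1}^r|e_k(u_j)-1|^2,$$

$$w_k=\frac1{1+M\psi(k)},\qquad S(K)=\sum_{|k|\le K}w_k.\tag{2.2}$$

The function $S$ is nondecreasing, and $1\le S(K)\le(3K)^d$.

#### 2.2.1 Splitting the kernel

We first write a function value as an integral of the function plus integrals of its differences. Fix a smooth $\chi_1\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Let $\chi(y)=\prod_i\chi_1(y_i)$.

**Lemma 1.** There are real functions $\phi_0,\dots,\phi_r$, supported in a cube $Q$ that does not depend on $K$, $T$ or $N$, such that

$$\|\phi_0\|_2^2+M^{-1}\sum_{j=1}^r\|\phi_j\|_2^2\le CS(K)\tag{2.3}$$

and, for every function $g$ on $\mathbb R^d$ with finite Hölder norm,

$$\Big|g(0)-\int g\phi_0-\sum_{j=1}^r\int\{g(y+u_j)-g(y)\}\phi_j(y)\,dy\Big|\le C\|g\|_\beta K^{-\beta}.\tag{2.4}$$

**Proof.** Let $\kappa$ be smooth and even, with $0\le\kappa\le1$, equal to one near the origin and supported in $[-1,1]^d$. Put $J=\sum_k\kappa(k/K)e_k$. The periodization $\bar g$ of $g\chi$ satisfies $\bar g(0)=g(0)$ and $\|\bar g\|_\beta\le C\|g\|_\beta$. By Poisson summation,
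$$\int g\chi J=\int\bar g(y/K)\check\kappa(y)\,dy,$$
where $\check\kappa$ is the inverse Fourier transform of $\kappa$. This is a Schwartz function with integral one and all other moments zero. Taylor's formula gives $|\int g\chi J-g(0)|\le C\|g\|_\beta K^{-\beta}$.

Write $\nabla_jF=F(\cdot-u_j)-F$. It remains to find functions satisfying (2.3) with $\chi J=\phi_0+\sum_j\nabla_j\phi_j$. The real trigonometric polynomials

$$F_0=\sum_k\kappa(k/K)w_ke_k,\qquad F_j=M\sum_k\kappa(k/K)w_k\{e_k(u_j)-1\}e_k$$

satisfy $J=F_0+\sum_j\nabla_jF_j$. By Parseval's identity, $\|F_0\|_2^2+M^{-1}\sum_j\|F_j\|_2^2\le S(K)$. Now

$$\chi J=\chi F_0+\sum_j\nabla_j(\chi F_j)+G,\qquad G=\sum_j\{\chi-\chi(\cdot-u_j)\}F_j(\cdot-u_j).$$

Let $\lambda$ range over $\mathbb Z^{d_0}\times\{0\}$. The last $d-d_0$ coordinates of every atom vanish, so $\sum_\lambda G(\cdot+\lambda)=0$. Let $G_\lambda$ be $G(\cdot+\lambda)$ multiplied by the indicator of $[0,1)^{d_0}\times\mathbb R^{d-d_0}$. Then $\sum_\lambda G_\lambda=0$, and hence

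$$G=\sum_\lambda\{G_\lambda(\cdot-\lambda)-G_\lambda\}.$$

Only boundedly many $G_\lambda$ are nonzero. Each bracket telescopes, along a lattice path from $0$ to $\lambda$, into boundedly many terms of the form $\pm\nabla_j$ applied to a translate of $G_\lambda$, with $j\le d_0$. Collecting terms gives the $\phi_j$, and (2.3) follows from $\|G\|_2\le C\sum_{j\ge1}\|F_j\|_2$. ∎

#### 2.2.2 Estimation at one site

We begin by identifying the nuggets. Let $\Delta$ be the least distance between two atoms. Let $\mathcal D$ be the set of sites within distance $b_1=\max(K^{-1},N^{-1/4})$ of $s_0$. For $s\in\mathcal D$, estimate $U_t(s)$ by the first atom $u$ such that $X_t(s')-X_t(s)+u$ is within $\Delta/5$ of an atom for all $s'\in\mathcal D$. Use $u_0$ if there is no such atom, and obtain $Z_t(s)$ by subtraction. These estimates will be exact with high probability, so we give them no separate notation.

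Fix $s\in\mathcal D$ and suppress it. Put

$$W_{tj}=p_j^{-1}I(U_t=u_j)Y_t,\qquad V_{tj}=W_{tj}-W_{t0},\qquad D_j(y)=m(s,y+u_j)-m(s,y).$$

Given the fields $Z$ and $\varepsilon$, the mean of $V_{tj}$ is $D_j(Z_t)$. The noise cancels from this mean whatever its spatial covariance.

Next we interpolate, using the first $T_1=\lfloor T/2\rfloor$ times. Choose points in $(0,1)^d$ at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. Surround them by disjoint cubes $E_1,E_2,\dots$ so small that the Lagrange polynomials are uniformly bounded at $0$ for any choice of one node in each cube.

For $y\in Q$, let $h(y)$ be the least $h\le1$ of the form $2^iT^{-1/d}$, $i\ge0$, for which every set $y+hE_1,y+hE_2,\dots$ contains one of $Z_1,\dots,Z_{T_1}$. Take the first such point in each set. Let $\ell_t(y)$ be the resulting interpolation weights at $y$, with weight zero for unused times. If no such $h$ exists, put $h(y)=1$ and all $\ell_t(y)=0$.

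With $\widehat D_j=\sum_{t\le T_1}\ell_tV_{tj}$, define

$$\widehat m(s)=\frac1T\sum_{t=1}^T\frac{\phi_0(Z_t)}{f(Z_t)}W_{t0}+\sum_{j=1}^r\Big[\int\widehat D_j\phi_j+\frac1{T-T_1}\sum_{t>T_1}\frac{\phi_j(Z_t)}{f(Z_t)}\{V_{tj}-\widehat D_j(Z_t)\}\Big].\tag{2.5}$$

The final estimator $\widetilde m$ is $\sum_nv_n\widehat m(s_n)$, truncated to $[-C_0,C_0]$. The spatial weights $v_n$ are those of condition B5 below, with $b=1/K$.

## 3 Minimax rates

We need one condition on the sites. A regular grid surrounding $s_0$ satisfies it with local polynomial weights, for a suitable $C_0$.

**B5** For $C_0N^{-1/2}\le b\le1$, at most $C_0Nb^2$ sites lie within distance $b$ of $s_0$. There are weights $v_n$, vanishing at all other sites, such that $|v_n|\le C_0/(Nb^2)$ and $\sum_nv_nP(s_n)=P(s_0)$ for all polynomials $P$ of degree less than $\beta$.

It follows that $\sum|v_n|\le C$ and $\sum v_n^2\le C/(Nb^2)$, and that at least $Nb^2/C_0$ sites lie within distance $b$.

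### 3.1 The general case

Define

$$\rho=\rho_{T,N}=\sup_{K\ge1}\ \min\big[K^{-\beta},\{S(K)/T\}^{1/2}\big].\tag{3.1}$$

**Theorem 1.** Let B1–B5 hold. For all sufficiently large $T$ and all $N\ge T^{2/(2\beta+d)}$:

(i) The estimator of section 2.2, with a suitable $K\asymp\rho^{-1/\beta}$, has mean squared error at most $C\rho^2$ in every model.

(ii) Every estimator has mean squared error at least $c\rho^2$ in some model.

Hence $R_{T,N}\asymp\rho_{T,N}$.

**Remark 1.** (i) We always have $T^{-1/2}\le\rho\le CT^{-\beta/(2\beta+d)}$. The upper end is the single-site rate of Stone (1980). If the atoms have rational coordinates, then $\psi$ vanishes on a sublattice of full rank, so $S(K)\asymp K^d$. No number of sites then improves on the single-site rate.

(ii) In $M$, the entry $N/K^2$ is the order of the number of sites in the smoothing window. The entry $T^{2\beta/d}$ is the reciprocal of the squared error of interpolation from $T$ points. Values $K>T^{1/(2\beta)}$ do not affect (3.1), so $\rho$ does not depend on $N$ once $N\ge T^{2\beta/d+1/\beta}$.

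(iii) The estimator of Lu et al. (2008) does not attain these gains. Suppose $Z_t$ and $\varepsilon_t$ are constant over space. For a nonnegative kernel $\mathcal K_h$ and any two sites,
$$E[\mathcal K_h\{X_t(s)\}\mathcal K_h\{X_t(s')\}]\ge p_0^2E\mathcal K_h(Z_t)^2\ge ch^{-d}.$$
The leading stochastic term in their expansion thus has variance at least $c(Th^d)^{-1}$, whatever the atoms.

(iv) The lower bound uses a field $Z_t$ that is constant over space, and Gaussian noise satisfying conditions A1 and A2 of Lu et al. (2008). It therefore applies to any larger class, such as one with dependence over time or unknown $f$. It does not exclude faster rates for particular fields $Z_t$. We make no claim about the upper bound without independence over time or knowledge of $f$.

**Proof of Theorem 1(i).** At $K=N^{1/2}$ we have $M\le1$, so $S(K)/T\ge cN^{d/2}/T\ge cN^{-\beta}$. Hence $\rho\ge cN^{-\beta/2}$. Take $K=(C_1\rho)^{-1/\beta}$, with $C_1\ge2$ large enough that $K\le N^{1/2}/C_0$. Also $K\ge cT^{1/(2\beta+d)}$. Since $K^{-\beta}>\rho$, (3.1) gives

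$$S(K)/T\le\rho^2.\tag{3.2}$$

Let $\Omega$ be the event that, for every $t$, all atoms occur in $\mathcal D$ and $\Lambda_tb_1^\gamma\le\Delta/10$. The set $\mathcal D$ has at least $cN^{1/2}$ sites, and $b_1$ is at most a negative power of $T$. So $P(\Omega^c)\le C/T$.

On $\Omega$, the values of $Z_t$ in $\mathcal D$ differ by at most $\Delta/5$, so the true atom passes the test of section 2.2.2. Suppose instead that $v=u-U_t(s)\ne0$. Choose $s'$ whose atom maximizes the inner product with $v$. Then $U_t(s')+v$ is at distance at least $\|v\|\ge\Delta$ from every atom, and $u$ fails the test. All nuggets in $\mathcal D$ are thus recovered on $\Omega$. Because of the truncation, $\Omega^c$ adds at most $C/T\le C\rho^2$ to the mean squared error. We may therefore analyse (2.5) with the true $U_t$ and $Z_t$.

Write (2.5) as $A(s)+\sum_j\sum_tc_{tj}(s)V_{tj}(s)$, where $A(s)$ is its first term. The coefficients $c_{tj}(s)$ depend only on $Z_1(s),\dots,Z_T(s)$. The error of $\sum_nv_n\widehat m(s_n)$ has four parts.

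*The level.* The term $A(s)$ has mean $\int m(s,y)\phi_0(y)\,dy$. Its variance is at most $C\|\phi_0\|_2^2/T$, because $f$ is bounded below on $Q$.

*The interpolation error.* Let $D_j^*=D_j-\sum_{t\le T_1}\ell_tD_j(Z_t)$. Taylor's formula gives $|D_j^*(y)|\le Ch(y)^\beta$. A given dyadic $h\le1$ fails at $y$ with probability at most $C\exp(-cTh^d)$. Hence $ED_j^*(y)^2\le CT^{-2\beta/d}$ uniformly on $Q$. Now

$$\sum_tc_{tj}D_j(Z_t)-\int D_j\phi_j=\frac1{T-T_1}\sum_{t>T_1}\frac{D_j^*(Z_t)\phi_j(Z_t)}{f(Z_t)}-\int D_j^*\phi_j.$$

Given $Z_1,\dots,Z_{T_1}$, this is a centred average of independent terms. Its second moment is therefore at most $CT^{-1-2\beta/d}\|\phi_j\|_2^2$.

By (2.3) and $M\le T^{2\beta/d}$, both of these parts have second moment at most $CS(K)/T$ at each site. Minkowski's inequality gives the same bound after weighting by the $v_n$.

*The nugget randomness.* For $t\le T_1$,

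$$c_{tj}=\int\ell_t\phi_j-\frac1{T-T_1}\sum_{t'>T_1}\frac{\ell_t(Z_{t'})\phi_j(Z_{t'})}{f(Z_{t'})}.$$

Given $Z_1,\dots,Z_{T_1}$, this has mean zero and variance at most $CT^{-1}\int\ell_t^2\phi_j^2$. Moreover $\sum_t\ell_t(y)^2\le C$. For $t>T_1$ we have $c_{tj}=\phi_j(Z_t)/\{(T-T_1)f(Z_t)\}$. Altogether, $E\sum_tc_{tj}^2\le C\|\phi_j\|_2^2/T$.

Given the fields $Z$ and $\varepsilon$, the residuals $V_{tj}-D_j(Z_t)$ are centred and independent over times and sites. Their conditional variances are at most $C\{1+\varepsilon_t(s)^2\}$. Since $\varepsilon$ is independent of $Z$, their total contribution has second moment at most

$$C\sum_nv_n^2\ \sum_j\frac{\|\phi_j\|_2^2}T\le C\,\frac{K^2}N\,\frac{MS(K)}T\le C\,\frac{S(K)}T.$$

*The bias.* By (2.4), B4 and B5, the remaining deterministic error is at most $CK^{-\beta}\le C\rho$.

Combining the four parts with (3.2) proves (i). ∎

**Proof of Theorem 1(ii).** We use the method of two priors (Tsybakov 2009, section 2.7.4). Suppose $m(s_0,0)\le A/4$ under one prior and $m(s_0,0)\ge3A/4$ under another. If the two laws of the data are within $1/2$ in total variation, then $R_{T,N}\ge A/8$.

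Total variation is bounded by the Hellinger distance $H$. We shall bound $H$ by the following fact. Take independent variables, each either $N(0,\sigma^2/2)$ or with density $\cos^2(\pi v/2)$ on $[-1,1]$. Shifting them by amounts $z_i$ changes their joint law by

$$H^2\le C\sum_iz_i^2.\tag{3.3}$$

Indeed, both square-root densities have square-integrable derivatives on $\mathbb R$, and $H^2$ is subadditive over products. The same bound holds for any function of these variables.

Throughout we take $Z_t(s)\equiv Z_t$, and we reveal all the $Z_t$ and $U_t(s_n)$. Then $H^2$ is the expectation of its conditional version given these variables. By B3, $Z_t$ modulo $\mathbb Z^d$ has a bounded density on the torus.

Choose $K$ at which the minimum in (3.1) is at least $\rho/2$. For a small constant $c_2$, put $A=c_2\rho$ and

$$\delta=\sum_{|k|\le K}\delta_ke_k,\qquad\delta_k=Aw_k/S(K).$$

This function is real and periodic, and

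$$\delta(0)=A,\qquad\|\delta\|_\beta\le CAK^\beta\le Cc_2,\qquad T\sum_k\delta_k^2\{1+M\psi(k)\}=\frac{TA^2}{S(K)}\le4c_2^2.\tag{3.4}$$

We distinguish three cases. The constant $C_2\ge2$ is chosen below.

*Case 1: $M=N/K^2$.* Let $B(s)=B_0\{K(s-s_0)\}$, where $B_0$ is smooth and supported in the unit disc, with $0\le B_0\le B_0(0)=1$. Take
$$\varepsilon_t(s)=B(s)\eta_t+\eta_t'(s),$$
where all the $\eta_t$ and $\eta_t'(s)$ are independent $N(0,\sigma^2/2)$. Compare $m=0$ with $m(s,y)=B(s)\delta(y)$. The latter has Hölder norm at most $CAK^\beta$, so it satisfies B4 for small $c_2$.

Passing from the first function to the second has the same effect on the data as two shifts: $\eta_t$ by $\delta(Z_t)$, and $\eta_t'(s)$ by $B(s)[\delta\{Z_t+U_t(s)\}-\delta(Z_t)]$. At most $C(1+M)$ sites have $B(s)\ne0$. By (3.3), Parseval's identity, the boundedness of $\psi$ and (3.4),

$$H^2\le CT\sum_k\delta_k^2\{1+(1+M)\psi(k)\}\le Cc_2^2.$$

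For small $c_2$ this gives $R_{T,N}\ge A/8$.

*Case 2: $\rho\le C_2T^{-\beta/d}$.* Compare $m=0$ with $m(s,y)=ch^\beta\chi(y/h)$, where $h=cT^{-1/d}$. For small $c$, the second function satisfies B4, and with probability at least $1/2$ none of the points $Z_t+u_j$ lies in its support. Hence $R_{T,N}\ge cT^{-\beta/d}\ge c\rho/C_2$.

*Case 3: $M=T^{2\beta/d}$ and $\rho>C_2T^{-\beta/d}$.* Here $K\le T^{1/d}$. Take $\varepsilon_t(s)\equiv\eta_t\sim N(0,\sigma^2/2)$, and let $m$ be periodic in $y$ and free of $s$. We work on the torus. The responses are determined by

$$m(x_{tj})+\eta_t,\qquad x_{tj}=Z_t+u_j,\qquad1\le t\le T,\quad0\le j\le r.$$

Their differences over $j$ contain no noise, so the differences of $\delta$ must be hidden in a random part of $m$. We construct this part on many scales, because some of the points $x_{tj}$ lie very close together.

*Step 1: the priors.* Fix an integer $L>(2\beta+2)/d$. Let $\Gamma$ be the finite subset of the torus consisting of all sums of at most $L$ differences of atoms. For $\tau\in\Gamma$ put $g_\tau=\delta-\delta(\cdot-\tau)$. Then

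$$\|g_\tau\|_2^2\le C\sum_k\delta_k^2\psi(k).\tag{3.5}$$

For $l\ge0$ let $h_l=2^{-l}/\lceil T^{1/d}\rceil$. The functions $\chi_{li}(y)=\chi(y/h_l-i)$, with $i\in\mathbb Z^d$ taken modulo $1/h_l$, form a partition of unity on the torus. They are supported in cubes $Q_{li}$ of side $2h_l$, which have bounded overlap. Put $G_{li\tau}=\|\chi_{li}g_\tau\|_\beta$. Rescaling and Sobolev's inequality on $Q_{li}$ give

$$G_{li\tau}^2\le Ch_l^{-2\beta-d}\sum_{|\alpha|_1\le\lceil\beta\rceil+d}h_l^{2|\alpha|_1}\int_{Q_{li}}(\partial^\alpha g_\tau)^2,$$

where $|\alpha|_1$ is the order of the derivative. The function $g_\tau$ has degree at most $K\le1/h_l$. Summing over $i$ and using Parseval's identity therefore gives

$$\sum_iG_{li\tau}^2\le Ch_l^{-2\beta-d}\|g_\tau\|_2^2.\tag{3.6}$$

Let the $\xi_{li\tau}$ be independent with the cosine-squared density. Omitting terms with $G_{li\tau}=0$, define

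$$\xi=c_1\sum_{l\ge0}2^{-l}\sum_{i,\tau}\xi_{li\tau}\,\frac{\chi_{li}g_\tau}{G_{li\tau}}.$$

By bounded overlap, $\|\xi\|_\beta\le Cc_1$. Fix $c_1$ so that this is at most $C_0/2$. A smooth function of unit Hölder norm supported in $Q_{li}$ is bounded by $Ch_l^\beta$, so $|\xi(0)|\le CT^{-\beta/d}$.

The two priors are $m=\xi$ and $m=\xi+\delta$. Both satisfy B4 for small $c_2$. Once $c_2$ is fixed, we choose $C_2$ so large that $|\xi(0)|\le A/4$. The constants in the bound on $H$ below do not depend on $c_2$ or $C_2$.

*Step 2: grouping the times.* Link $t$ and $t'$ at level $l$ if $\langle x_{tj}-x_{t'j'}\rangle\le2h_l$ for some $j,j'$. The connected components become finer as $l$ grows, and almost surely they are eventually singletons. For each $t$, take the first level at which its component has at most $L$ members, and call that component a block. The blocks partition $\{1,\dots,T\}$, and each has a level.

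Consider a block of level $l$ with least member $t_0$. Following links from $t_0$, we obtain for each member $t$ a sum $\tau_t$ of at most $L-1$ differences of atoms with

$$\langle Z_t-Z_{t_0}-\tau_t\rangle\le2Lh_l.$$

Whenever $t$ is in the block and $x_{tj}\in Q_{li}$, *mark* the triple $(l,i,\tau_t+u_j)$. Note that $\tau_t+u_j\in\Gamma$.

The marks have two properties. First, a cube marked by a block contains no point $x_{t'j'}$ with $t'$ outside that block, since $t'$ would then be linked to the block at level $l$. Second, each cube is marked with only one element of $\Gamma$. Indeed, two such elements are within $(4L+2)h_l$ of each other, and for large $T$ this is less than the least distance between distinct points of $\Gamma$.

Let $g^*$ be the sum of $\chi_{li}g_\tau$ over the set of marked triples. The two properties and $\sum_i\chi_{li}=1$ give, for all $t$ and $j$,

$$g^*(x_{tj})=g_{\tau_t+u_j}(x_{tj})=\delta(x_{tj})-\delta(Z_t-\tau_t).$$

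The last term does not depend on $j$. Hence adding $\delta$ to $m$ has exactly the same effect on the data as shifting each marked $\xi_{li\tau}$ by $2^lG_{li\tau}/c_1$ and each $\eta_t$ by $\delta(Z_t-\tau_t)$.

*Step 3: the size of the shift.* A given triple of level $l$ can be marked only if some $x_{tj}$ lies in $Q_{li}$. If $l\ge1$, the component of $t$ at level $l-1$ must also have more than $L$ members. There are then $L$ other times $t'$ with $Z_{t'}$ within $2Lh_{l-1}$ of the set $Z_t+\Gamma$. Since $Th_l^d\le2^{-ld}$, a union bound shows that for every $l\ge0$ the triple is marked with probability at most

$$CTh_l^d\,2^{-ldL}.$$

Also $E\,\delta(Z_t-\tau_t)^2\le\sum_{\tau\in\Gamma}E\,\delta(Z_t-\tau)^2\le C\|\delta\|_2^2$. Applying (3.3) and (3.6), and then (3.5) and (3.4), we obtain

$$
\begin{aligned}
H^2&\le CT\|\delta\|_2^2+CTh_0^{-2\beta}\sum_{l\ge0}2^{l(2+2\beta-dL)}\sum_{\tau\in\Gamma}\|g_\tau\|_2^2\\
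&\le CT\sum_k\delta_k^2\{1+M\psi(k)\}\le Cc_2^2.
\end{aligned}
$$

The series over $l$ converges by the choice of $L$. For small $c_2$ we conclude that $R_{T,N}\ge A/8$. This proves (ii). ∎

### 3.2 One regressor

Let $d=1$. With two atoms, Remark 1(i) shows that spatial smoothing cannot improve the rate. With three atoms $0,1,\theta$, the rate depends on how well $\theta$ is approximated by rationals. The *type* of an irrational $\theta$ is the supremum $\nu\in[1,\infty]$ of those $v$ for which $\langle q\theta\rangle\le q^{-v}$ for infinitely many integers $q\ge1$. Schmidt (1980) covers the classical facts used below.

**Theorem 2.** Let B1–B5 hold with $d=1$ and atoms $0,1,\theta$, and let $N=N(T)\ge T^{2\beta+1/\beta}$.

(i) With the convention $1/0=\infty$,

$$R_{T,N}^2\asymp T^{-1}+T^{-\frac{2\beta(\beta+1)}{2\beta+1}}+\sup_{q\ge1}\min\Big\{(qT)^{-\frac{2\beta}{2\beta+1}},\ \frac{T^{-1-\beta}}{\langle q\theta\rangle}\Big\}.\tag{3.7}$$

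(ii) $R_{T,N}=O(T^{-1/2})$ if and only if $\inf_{q\ge1}q^{2\beta^2}\langle q\theta\rangle>0$.

(iii) If $2\beta^2\ge1$ and $\theta$ is irrational of type $\nu\ge2\beta^2$, then

$$\liminf_{T\to\infty}\frac{\log(1/R_{T,N})}{\log T}=\frac{\beta(\nu+\beta+1)}{(2\beta+1)\nu+2\beta},\qquad\limsup_{T\to\infty}\frac{\log(1/R_{T,N})}{\log T}=\frac12.$$

For $\nu=\infty$ the first value is $\beta/(2\beta+1)$.

**Remark 2.** (i) Lu et al. (2008) assume two derivatives. For $\beta=2$, the condition in Theorem 2(ii) is $\langle q\theta\rangle\ge cq^{-8}$. It holds for almost every $\theta$, and for every algebraic irrational by Roth's theorem. It also holds for $\pi$, whose type is less than $6.11$ (Zeilberger and Zudilin 2020). For a Liouville number, the exponent of the risk oscillates forever between $2/5$ and $1/2$.

(ii) At $\beta=2^{-1/2}$, the condition holds exactly for the numbers with bounded continued fraction coefficients. For smaller $\beta$ it never holds.

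**Proof of Theorem 2.** By Remark 1(ii) we may take $M=\eta^{-2}$ in (3.1), where $\eta=T^{-\beta}$. Then
$$S(K)\asymp\sum_{|k|\le K}\{1+\langle k\theta\rangle^2/\eta^2\}^{-1}.$$
Consider the planar lattice of points $(k/K,(k\theta-n)/\eta)$ with $k,n\in\mathbb Z$. It has determinant $(K\eta)^{-1}$. Let $\mathcal N$ be the number of its points in $[-1,1]^2$.

Each $k$ accounts for at most three of these points, so $S(K)\ge c\mathcal N$. Any square of side one contains at most $\mathcal N$ lattice points, as is seen by taking differences. Covering the strip $[-1,1]\times\mathbb R$ by such squares gives $S(K)\le C\mathcal N\sum_{i\in\mathbb Z}(1+i^2)^{-1}$. Thus $S(K)\asymp\mathcal N$.

A planar lattice with determinant $D$ and shortest nonzero vector of length $\lambda$ has $\asymp1+\lambda^{-1}+D^{-1}$ points in $[-1,1]^2$. This follows by counting along the lines parallel to that vector, which are $D/\lambda\ge c\lambda$ apart. Hence

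$$S(K)\asymp1+K\eta+\sup_{q\ge1}\min\{K/q,\ \eta/\langle q\theta\rangle\}.$$

Inserting each term in (3.1) and maximizing over $K$ gives (3.7).

For (ii), suppose first that the infimum is positive. Dirichlet's theorem forces $2\beta^2\ge1$, so the second term of (3.7) is $O(1/T)$. If $q\ge T^{1/(2\beta)}$, the first entry of the minimum is at most $1/T$. If $q<T^{1/(2\beta)}$, then $\langle q\theta\rangle\ge cT^{-\beta}$ and the second entry is at most $C/T$.

Suppose next that the infimum is zero. For any large $B$, choose $q$ with $q^{2\beta^2}\langle q\theta\rangle\le B^{-2\beta^2-1}$, and let $T=\lceil(Bq)^{2\beta}\rceil$. The two entries are then at least $cB^{2\beta/(2\beta+1)}/T$ and $cB/T$. So $TR_{T,N}^2$ is unbounded.

For (iii), the first two terms of (3.7) are $O(1/T)$. Replace $\langle q\theta\rangle$ by $q^{-v}$ in the minimum. Its first entry decreases in $q$ and its second increases. They meet at $q=T^{z(v)}$, with common value $T^{-2\alpha(v)}$, where

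$$z(v)=\frac{2\beta^2+\beta+1}{(2\beta+1)v+2\beta},\qquad\alpha(v)=\frac{\beta(v+\beta+1)}{(2\beta+1)v+2\beta}.$$

The function $\alpha$ is continuous and decreasing, with $\alpha(2\beta^2)=1/2$. If $v>\nu$, then $\langle q\theta\rangle\ge cq^{-v}$ for all $q$, so $R_{T,N}\le CT^{-\alpha(v)}$. If $0<v<\nu$, there are infinitely many $q$ with $\langle q\theta\rangle\le q^{-v}$. At $T=\lceil q^{1/z(v)}\rceil$ these give $R_{T,N}\ge cT^{-\alpha(v)}$. This determines the lower limit.

For the upper limit, let $q_i$ be the continued fraction denominators of $\theta$, and take $T=\lfloor q_i^{2\beta}\rfloor$. For $q\ge q_i$, the first entry is at most $1/T$. For $q<q_i$, we have $\langle q\theta\rangle\ge1/(2q_i)\ge cT^{-\beta}$, so the second entry is at most $C/T$. Thus $R_{T,N}\asymp T^{-1/2}$ along this sequence. ∎

### 3.3 Several regressors

When $d_0=d$, let $a=r-d$, so that there are $d+1+a$ atoms. Let $\Theta$ be the $a\times d$ matrix with rows $u_{d+1},\dots,u_r$. It is *badly approximable* if $\inf_{k\ne0}|k|^{d/a}\langle\Theta k\rangle>0$. Such matrices exist for all $a,d\ge1$ (Schmidt 1969).

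**Theorem 3.** Let B1–B5 hold, and let $N=N(T)\ge T^{2/(2\beta+d)}$.

(i) If $R_{T,N}=O(T^{-1/2})$, then $d_0=d$ and one of the following holds:

- (a) $a=1$, $d\le\sqrt2\,\beta$ and $N\gtrsim T^{(d+1)/\beta}$;
- (b) $a=2$, $d<2\beta$ and $N\gtrsim T^{(d+2)/(2\beta)}\log T$;
- (c) $a\ge3$, $d\le2\beta$ and $N\gtrsim T^{(d+2)/(2\beta)}$.

(ii) Conversely, if $d_0=d$ and $\Theta$ is badly approximable, each of (a), (b) and (c) implies $R_{T,N}=O(T^{-1/2})$.

**Remark 3.** (i) For $\beta=2$, the theorem gives the following requirements for the rate $T^{-1/2}$, with the best placement of the atoms.

| Regressors $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Least number of atoms | 3 | 4 | 6 | 8 | no finite number |
| Order of $N$ needed with that number | $T$ | $T^{3/2}$ | $T^{5/4}\log T$ | $T^{3/2}$ | – |

(ii) The order of $N$ in (c) is the one at which $(NT)^{-\beta/(2\beta+d+2)}$ falls to $T^{-1/2}$. That expression is the usual rate for $NT$ independent observations on a function of $d+2$ variables. So when $d\le2\beta$, a nugget with $d+4$ well-placed atoms reaches the parametric rate with the same order of sites as fully independent data.

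**Proof of Theorem 3.** Put $K_T=T^{1/(2\beta)}$. By (3.1), if $\rho=O(T^{-1/2})$ then $S(cK_T)$ is bounded for some small $c$. Conversely, if $S(K_T)$ is bounded then $\rho=O(T^{-1/2})$.

If $d_0<d$, or if $d_0=d$ and $a=0$, then $\psi$ vanishes along a coordinate axis and $S(K)\ge K$. We may therefore assume $d_0=d$ and $a\ge1$. In that case $\psi(k)\asymp\langle\Theta k\rangle^2$.

For $0<y\le1/2$, let $\mathcal N(y)$ count the $k$ with $|k|\le K$ and $\langle\Theta k\rangle\le y$. Divide the $a$-dimensional torus into $\lceil1/y\rceil^a$ equal cubes. One of them contains $\Theta k$ for at least $cK^dy^a$ integer vectors $k\in[0,K]^d$. Taking differences gives
$$\mathcal N(y)\ge cK^dy^a.$$
If $\Theta$ is badly approximable, the points $\Theta k$ with $|k|\le K$ are at least $cK^{-d/a}$ apart on the torus. Comparing volumes gives
$$\mathcal N(y)\le1+CK^dy^a.$$

Integrating these bounds over the level sets of $(1+My^2)^{-1}$, we obtain

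$$S(K)\ge cK^dI_a(M),\qquad I_a(M)=\int_{[0,1]^a}\frac{dz}{1+M\langle z\rangle^2}.$$

For badly approximable $\Theta$ we also obtain $S(K)\le1+CK^dI_a(M)$.

Changing $K$ by a constant factor changes $K^dI_a\{M(K)\}$ by at most a constant factor. Boundedness of $K_T^dI_a\{M(K_T)\}$ is therefore necessary for the rate $T^{-1/2}$, and it is sufficient when $\Theta$ is badly approximable.

For $M\ge2$, the integral $I_a(M)$ is of order $M^{-1/2}$, $M^{-1}\log M$ or $M^{-1}$ according as $a=1$, $a=2$ or $a\ge3$. Boundedness thus means that $M(K_T)=\min(T^{2\beta/d},NT^{-1/\beta})$ is at least of order

$$T^{d/\beta},\qquad T^{d/(2\beta)}\log T\qquad\text{or}\qquad T^{d/(2\beta)},$$

respectively. These are conditions (a), (b) and (c). ∎
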